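# The Spectral Dimension of ReLU NTKs on Worst-Case Data: Two Phase Transitions and a 9/5 Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective rank $r_{\rm eff}(K)=(\operatorname{tr}K)^2/\|K\|_F^2$ of a Neural Tangent Kernel (NTK) Gram matrix stays bounded as i.i.d. samples accumulate. We ask whether the network itself enforces this. Let $r^\star$ be the largest effective rank that one randomly initialized network attains over *all* data sets. For a bias-free ReLU network of any fixed depth, with width $m$ and input dimension $d$, we prove that with high probability

$$
r^\star=\begin{cases}
\Theta(1) & m/d\to\alpha>2,\\
\Theta(d) & m/d\to\alpha\in(1,2),\\
\Theta\big(d^{9/5}\log^{2/5}d\big) & m=d,\\
(1-\alpha^2+o(1))\,md & m/d\to\alpha\in(0,1).
\end{cases}
$$

We determine the whole crossover around $m=d$ up to constant factors. For one hidden layer, we also show that $r^\star$ diverges like $(1-2d/m)^{-2}$, up to logarithms, as $m$ decreases toward $2d$.

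## 1 Introduction

Shukla [1] shows that, on i.i.d. data, the effective rank of an NTK Gram matrix converges to

$$r_\infty=\frac{\mathbb E[k(x,x)]^2}{\mathbb E[k(x,x')^2]},$$

and interprets its small value as implicit regularization. At infinite width, the ReLU NTK has bounded effective rank on every data set on the sphere [2]. The finite-width results of both papers fix the data before drawing the weights. They therefore do not cover data selected or generated using the network. How large can the spectral dimension of a *given* network be?

The answer has two phase transitions, at widths $d$ and $2d$. Neither is visible in the order of $r_\infty$ for data independent of the weights.

**Toy intuition.** Take one hidden layer with identity weights in $\mathbb R^2$. The inputs $(\varepsilon,-1)$ and $(-1,\varepsilon)$ activate different single neurons, so their parameter gradients are orthogonal. In general, each facet of the cone of inputs that switch off the first layer supplies its own orthogonal block of gradients. When $m=d$, moving the $s$ weakest singular directions of the weights into this cone requires a common shift of relative size about $s/m$. Each block then has effective rank about $\min\{s,(m/s)^4\}$. The best choice is $s=m^{4/5}$, and $m$ blocks give $m^{9/5}$.

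**Contributions.** (1) A constant bound on all data above width $2d$, at every fixed depth; (2) an exact limit below width $d$; (3) matching bounds, logarithms included, through the transition at width $d$; and (4) the critical exponent at width $2d$ for one hidden layer.

**Roadmap.** After the definitions in Section 2, we treat the constant phase in Section 3. Section 4 reduces the other phases to the geometry of the first layer. We solve the resulting problem for narrow networks in Section 5 and through the crossover in Section 6. Section 7 returns to width $2d$. Sections 8 and 9 cover earlier work and what remains open.

## 2 Setup and assumptions

Let $W=W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$. The network is

$$h_0=x,\qquad h_\ell=\sqrt{2/m}\,(W_\ell h_{\ell-1})_+,\qquad f(x)=\langle a,h_L\rangle .$$

**Assumption 2.1 (Initialization and scaling).** (i) All weights are independent $\mathcal N(0,1)$ variables. (ii) The depth $L\ge1$ is fixed, $m\to\infty$, and $d=d(m)\geq 1$.

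Let $D_\ell$ be the diagonal indicator of the positive coordinates of $W_\ell h_{\ell-1}$. Put $b_L=\sqrt{2/m}\,D_La$ and $b_\ell=\sqrt{2/m}\,D_\ell W_{\ell+1}^\top b_{\ell+1}$. The parameter gradient and the NTK are

$$\phi(x)=\big(b_1h_0^\top,\dots,b_Lh_{L-1}^\top,\ h_L\big),\qquad k(x,x')=\langle\phi(x),\phi(x')\rangle .$$

Define

$$r^\star=\sup\big\{r_{\rm eff}(K):\ K=(k(x_i,x_j))_{i,j\le n}\neq0,\ n\ge1,\ x_i\in\mathbb R^d\big\}.$$

We use three observations.

**(O1) Equivalent forms.** The matrix $K$ has the same nonzero eigenvalues as $\Sigma=\sum_i\phi(x_i)\phi(x_i)^\top$. Since $\phi$ is positively homogeneous, these matrices $\Sigma$ form a convex cone, and $r^\star$ is the supremum of $r_{\rm eff}$ over the nonzero elements of its closure $\mathcal S$. Thus $r^\star$ is also the supremum of $r_\infty$ over data distributions with finite second moment. Restricting to unit inputs changes nothing, because multiplicities approximate weights.

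**(O2) Monotonicity.** Setting input coordinates to zero gives the network with a smaller input dimension. Hence $r^\star$ is nondecreasing in $d$.

**(O3) Certificates.** If a symmetric matrix $M$ satisfies $|\phi(x)|^2\le\phi(x)^\top M\phi(x)$ for all $x$, then $r^\star\le\|M\|_F^2$. Indeed, $\operatorname{tr}\Sigma\le\operatorname{tr}(M\Sigma)\le\|M\|_F\|\Sigma\|_F$.

**Notation and conventions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $W^+$ for the pseudoinverse. The rows of $W$ are $w_j$, and $\bar w=W^\top\mathbf 1/|W^\top\mathbf 1|$. The letter $g$ denotes a standard Gaussian vector, and $\omega(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$ is the Gaussian width.

"W.h.p." means with probability tending to one. Constants $c,C$, and those implicit in $\asymp$, depend only on $L$ unless stated otherwise. Case distinctions on $d(m)$ are made along subsequences. The standard facts (F1)–(F5) are stated in Appendix A.

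By (F1), w.h.p. every input satisfies

$$|b_L|\le C,\qquad |b_\ell|\le C|b_{\ell+1}|,\qquad |h_{\ell+1}|\le C|h_\ell|\qquad(1\le\ell<L).\tag{2.1}$$

If $d=O(m)$, then w.h.p. also

$$\|Wx\|_1=2\|(Wx)_+\|_1-\langle W^\top\mathbf 1,x\rangle\le2\|(Wx)_+\|_1+Cm|\langle\bar w,x\rangle|,\tag{2.2}$$

where $C$ depends on the bound for $d/m$.

## 3 The constant phase: width above $2d$

We show that every last hidden layer vector has a substantial component along $\mathbf 1$. A layer cannot be switched off if its normalized inputs have Gaussian width sufficiently below $\sqrt{m/2}$. The positive orthant sits at this threshold, so we must also show that a layer's image stays strictly narrower than the orthant.

**Lemma 3.1 (One layer).** Let $T\subset S^{n-1}$ satisfy $\omega(T)^2\le(1-\delta)m/2$, where $\delta\sqrt m\to\infty$. Let $A$ be an $m\times n$ standard Gaussian matrix. There is an absolute $\delta_0>0$ such that, w.h.p.:

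(i) every $z\in AT$ satisfies $|z_+|^2+\delta m\le C\sqrt{\log(e/\delta)}\,\|z_+\|_1$;

(ii) the set $T'=\{z_+/|z_+|:z\in AT\}$ satisfies $\omega(T')^2\le(1-\delta_0)m/2$.

*Proof.* (i) Choose $0<t\le C\sqrt{\log(e/\delta)}$ with $\mathbb E(g_1-t)_+^2\le\delta/16$, and put

$$Z=\{z:\ 16t\|z_+\|_1\le|z_+|^2+\delta m\}.$$

For every $z$,

$$2\langle g_+,z_+\rangle\le2t\|z_+\|_1+\tfrac12|z_+|^2+2|(g-t\mathbf 1)_+|^2.$$

Hence for $z\in Z$,

$$|g-z|^2\ge|g_+-z_+|^2\ge|g_+|^2-2|(g-t\mathbf 1)_+|^2-\delta m/8.$$

Thus $\mathbb E\operatorname{dist}(g,Z)^2\ge(1-\delta/2)m/2$. The distance is 1-Lipschitz in $g$, so its variance is at most one. Therefore

$$\mathbb E\operatorname{dist}(g,Z)-\omega(T)\ge c\delta\sqrt m-1\to\infty.$$

By (F2), $AT$ misses $Z$ w.h.p.

(ii) Let $\xi$ be an independent standard Gaussian vector and $\gamma$ a small absolute constant. Put

$$Z_\xi=\Big\{z:\ z_+\ne0,\ \Big|\frac{z_+}{|z_+|}-\frac{\xi_+}{|\xi_+|}\Big|\le\gamma\Big\}.$$

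Define $v_i=g_i$ if $\xi_i>0$, and $v_i=(g_i)_+$ otherwise. Then

$$\langle v,g\rangle=|v|^2=(3/4+o_p(1))m,\qquad \langle v,\xi_+\rangle/|\xi_+|=O_p(1).$$

For $z\in Z_\xi$, the set $J=\{i:\xi_i>0\ge z_i\}$ satisfies $|\xi_J|\le\gamma|\xi_+|$. So w.h.p., simultaneously for all such $z$,

$$|g_J|^2\le\sum_{i=1}^m g_i^2\,1\{|\xi_i|\le\sqrt\gamma\,|g_i|\}+|\xi_J|^2/\gamma\le C\sqrt\gamma\,m .$$

Since $v_i\ge0$ whenever $\xi_i\le0$,

$$\langle v,z\rangle\le\langle v,z_+\rangle+|g_J||z|\le C\gamma^{1/4}\sqrt m\,|z|.$$

If $|g-z|\le\sqrt m$, then $|z|\le3\sqrt m$, and for small $\gamma$ we get

$$|g-z|\ge\langle v,g-z\rangle/|v|\ge|v|-C\gamma^{1/4}\sqrt m\ge0.85\sqrt m .$$

Consequently $\mathbb E_g\operatorname{dist}(g,Z_\xi)\ge0.8\sqrt m$ w.h.p. over $\xi$. Since $\omega(T)<0.71\sqrt m$, (F2) shows that $AT$ misses $Z_\xi$ w.h.p. over $(A,\xi)$. On that event,

$$\sup_{y\in T'}\langle\xi,y\rangle\le(1-\gamma^2/2)|\xi_+|.$$

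By Markov's inequality, w.h.p. over $A$ this fails with conditional probability $o(1)$. Cauchy–Schwarz on the exceptional event gives $\omega(T')\le(1-\gamma^2/2)\sqrt{m/2}+o(\sqrt m)$. ∎

**Theorem 3.1 (Constant spectral dimension on all data).** Let $\delta=1-2d/m$. If $\delta\sqrt m\to+\infty$, then w.h.p.

$$r^\star\le C\delta^{-4}\log^2(e/\delta).$$

In particular, $r^\star=\Theta(1)$ when $\liminf m/d>2$.

*Proof.* Put $t=\sqrt{\log(e/\delta)}$. Since $\omega(S^{d-1})^2\le d$, Lemma 3.1(i) gives $\|h_1\|_1\ge c\delta\sqrt m/t$ for all unit inputs.

By part (ii), we may apply the lemma successively to each later layer, with $\delta_0$ in place of $\delta$ and conditionally on the earlier layers. This gives

$$\|h_\ell\|_1\ge c\sqrt m\,|h_{\ell-1}|\ge c\|h_{\ell-1}\|_1\qquad(2\le\ell\le L).$$

Let $e=(0,\dots,0,\mathbf 1/\sqrt m)$. For unit $x$, we have shown $\langle\phi(x),e\rangle\ge c\delta/t$. Also $|\phi(x)|\le C$, by (2.1) and (F1). Apply (O3) with $M=C(t/\delta)^2ee^\top$. ∎

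**Remark 3.1 (Independent data).** If the data distribution is independent of the weights, then $r_\infty\le C$ w.h.p., for any $d$. By homogeneity, reweight the distribution onto the sphere. The proof above, with $T=\{x\}$, gives $\langle\phi(x),e\rangle\ge c$ with probability $1-o(1)$ for each $x$. Hence $\mathbb E_x\langle\phi(x),e\rangle^2\ge c^2/2$ w.h.p. Meanwhile, $\mathbb E_x|\phi(x)|^2\le C(1+\mathbb E_x|Wx|^2/m)$ is bounded w.h.p.

## 4 Reduction to the first layer

The next two lemmas explain why depth does not affect the order of $r^\star$ below width $2d$.

**Lemma 4.1 (Upper reduction).** Suppose $d\le C_0m$. W.h.p., for every $B\succeq0$ and $\beta\ge1$ satisfying

$$|x|^2\le x^\top Bx+\beta\,\|Wx\|_1^2/m^2\qquad\text{for all }x,\tag{4.1}$$

we have $r^\star\le m(\|B\|_F+C\beta)^2$, with $C=C(L,C_0)$.

*Proof.* The set $T=\{h\in S^{m-1}:\|h\|_1\le\sqrt m/10\}$ has

$$\omega(T)\le0.3\sqrt m+\sqrt{m\,\mathbb E(|g_1|-3)_+^2}\le0.4\sqrt m.$$

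Apply (F2) with $Z$ the negative orthant. W.h.p., $|(W_\ell h)_+|\ge\sqrt m/4$ for all $h\in T$ and $\ell\ge2$. Distinguishing whether $h_{\ell-1}/|h_{\ell-1}|$ lies in $T$, we obtain for every input

$$|h_{\ell-1}|\le C\big(\langle h_{\ell-1},\mathbf 1\rangle/\sqrt m+|h_\ell|\big)\qquad(2\le\ell\le L).\tag{4.2}$$

Let $\Pi$ be the orthogonal projection on parameter space that right-multiplies the first block by $\bar w\bar w^\top$, right-multiplies blocks $2,\dots,L$ by $\mathbf 1\mathbf 1^\top/m$, and keeps the last block. Its rank is $(L+1)m$.

The blocks of $\phi$ have norms $N_\ell=|b_\ell||h_{\ell-1}|$ and $N_{L+1}=|h_L|\le|\Pi\phi|$. By (2.1), $|b_\ell||h_\ell|\le CN_{\ell+1}$. Multiplying (4.2) by $|b_\ell|$ gives $N_\ell\le C(|\Pi\phi|+N_{\ell+1})$. By downward induction, $N_\ell\le C|\Pi\phi|$ for all $\ell\ge2$.

For the first block, (2.2) gives

$$|b_1|\,\|Wx\|_1/m\le C|b_1||h_1|+C|b_1||\langle\bar w,x\rangle|\le C|\Pi\phi| .$$

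Multiplying (4.1) by $|b_1|^2$ and adding the other blocks yields

$$|\phi|^2\le|b_1|^2x^\top Bx+C\beta|\Pi\phi|^2.$$

Apply (O3) with $M=((I_m\otimes B)\oplus0)+C\beta\Pi$. ∎

Call neuron $j$ *exposed* if some $v_j$ satisfies $\langle w_j,v_j\rangle>0>\langle w_i,v_j\rangle$ for all $i\ne j$. Put

$$F_j=\{x:\ Wx\le0,\ \langle w_j,x\rangle=0\}.$$

**Lemma 4.2 (Facets add).** W.h.p., for every set $J$ of exposed neurons and all nonzero matrices $X_j$ with columns in $F_j$,

$$r^\star\ge\sum_{j\in J}r_{\rm eff}(X_jX_j^\top).$$

*Proof.* Let $\gamma_j$ be the output obtained by feeding $h_1=e_j$ into the remaining layers. With probability at least $1-mL2^{-m}$, no layer is entirely inactive for any $j$. Almost surely on that event, none of these preactivations vanishes and every $\gamma_j$ is nonzero.

For $x\in F_j$ and $\varepsilon>0$, the input $x+\varepsilon v_j$ activates only neuron $j$ of the first layer. Near the given parameters, its output equals

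$$\sqrt{2/m}\,\langle w_j,x+\varepsilon v_j\rangle\,\gamma_j,$$

and $\gamma_j$ is a smooth function of the later weights alone. Therefore

$$\phi(x+\varepsilon v_j)\to\sqrt{2/m}\,\gamma_j\,(e_jx^\top,0,\dots,0)\qquad(\varepsilon\downarrow0).$$

So $\mathcal S$ contains $\bigoplus_{j\in J}c_jX_jX_j^\top$ for all $c_j\ge0$. Take $c_j=\operatorname{tr}(X_jX_j^\top)/\|X_jX_j^\top\|_F^2$. The trace and the squared Frobenius norm of block $j$ then both equal $r_{\rm eff}(X_jX_j^\top)$. ∎

To verify (4.1), we use a restricted-isometry estimate proved in Appendix B.

**Lemma 4.3 (Invariant quadratic forms).** Fix $\varepsilon\in(0,1)$ and $C_0>0$, and let $\sqrt m\le s\le m$. Let $Q$ be a random symmetric $m\times m$ matrix whose law is invariant under orthogonal conjugation. Suppose $\|Q\|\le C_0m/s$ and $\|Q\|_F^2\le C_0m^2/s$ w.h.p. Then w.h.p., for all $y$,

$$\Big|y^\top Qy-\frac{\operatorname{tr}Q}{m}|y|^2\Big|\le\varepsilon|y|^2+C(\varepsilon,C_0)\frac{\log(em/s)}{s}\|y\|_1^2 .$$

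## 5 Narrow networks: an exact limit

**Theorem 5.1 (Limit below width $d$).** If $m/d\to\alpha\in(0,1)$, then $r^\star/(md)\to1-\alpha^2$ in probability.

*Proof.* Constants here may depend on $\alpha$. Put

$$H=(WW^\top)^{-1},\qquad\tau=\frac{\operatorname{tr}H}{\operatorname{tr}H^2},\qquad B=P_{\ker W}+\tau W^+(W^+)^\top,$$

where $P_{\ker W}$ is the orthogonal projection onto $\ker W$. Then

$$\operatorname{tr}B=\|B\|_F^2=d-m+\frac{(\operatorname{tr}H)^2}{\operatorname{tr}H^2}=:\rho.$$

By (F1), w.h.p. the eigenvalues of $dH$ lie in a fixed compact subset of $(0,\infty)$. The Marchenko–Pastur law therefore gives

$$m^{-1}\operatorname{tr}(dH)\to(1-\alpha)^{-1},\qquad m^{-1}\operatorname{tr}\big((dH)^2\big)\to(1-\alpha)^{-3}.$$

Hence $\rho/d\to1-\alpha+\alpha(1-\alpha)=1-\alpha^2$.

*Lower bound.* Since $W$ is surjective, every neuron is exposed. Let the columns of $X_j$ be an orthonormal basis of $\ker W$ together with the vectors $-\sqrt\tau\,W^+e_i$ for $i\ne j$. They lie in $F_j$. Moreover $X_jX_j^\top\preceq B$, and its trace is at least $\rho-\tau\|H\|\ge\rho-C$. Lemma 4.2 gives $r^\star\ge m(\rho-C)^2/\rho$.

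*Upper bound.* For $y=Wx$,

$$x^\top Bx-|x|^2=y^\top(\tau H^2-H)y.$$

The matrix $Q=m(\tau H^2-H)$ is traceless and orthogonally invariant, and has bounded norm w.h.p. Apply Lemma 4.3 with $s=m$ and use $|y|^2\le Cm|x|^2$. This gives

$$(1-C\varepsilon)|x|^2\le x^\top Bx+C_\varepsilon\|Wx\|_1^2/m^2 .$$

By Lemma 4.1, $r^\star\le m(\sqrt\rho+C_\varepsilon)^2/(1-C\varepsilon)^2$ w.h.p., after enlarging $C_\varepsilon$. Since $\varepsilon$ can be arbitrarily small, the bounds match. ∎

## 6 The crossover: what happens at width $d$?

Put

$$\Delta=m-d,\qquad s_0=\lceil m^{4/5}\log^{2/5}m\rceil,\qquad\Psi(s)=(m/s)^4\log^2(em/s).$$

The function $\Psi$ decreases on $(0,m]$, and $\Psi(s_0)\asymp s_0$.

**Theorem 6.1 (Crossover and the 9/5 law).** If $(2d-m)/\sqrt m\to+\infty$, then w.h.p.

$$
r^\star\asymp\begin{cases}
m|\Delta| & \Delta\le-s_0,\\
m^{9/5}\log^{2/5}m & |\Delta|\le s_0,\\
m\,\Psi(\Delta) & \Delta\ge s_0 .
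\end{cases}
$$

*Proof.* The hypothesis gives $\Delta\le m/2$ for large $m$.

**Step 1: the outer ranges.** If $\Delta<0$, every neuron is exposed and $\ker W\subset F_j$. Lemma 4.2 gives $r^\star\ge m|\Delta|$. If $\Delta<-m/2$, the number of parameters is at most $Cm|\Delta|$, which gives the matching upper bound.

If $\Delta>0$, the cone $\{Wx\le0\}$ contains no line. By (F3), it has nonempty interior w.h.p., so it has at least $d$ facets. No two rows of $W$ are parallel, so crossing a facet at a relative interior point exposes the corresponding neuron. Lemma 4.2 gives $r^\star\ge d$. This proves the lower bound when $\Delta\ge c_0m$, for any fixed $c_0>0$.

From now on $|\Delta|\le m/2$ and $s=\max(|\Delta|,s_0)$. Write

$$WW^\top=\sum_{i=1}^m\mu_iu_iu_i^\top,\qquad\mu_1\le\dots\le\mu_m,$$

where $(u_i)$ is a uniformly random orthonormal basis independent of $(\mu_i)$. Appendix C shows that w.h.p.

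$$\mu_{2s}\le Cs^2/m,\qquad\mu_i\ge ci^2/m\quad(i>s).\tag{6.1}$$

Let $P_0,P_1,P_2$ project onto the spans of the $u_i$ with $i\le s$, with $s<i\le2s$, and with $i>2s$, respectively. For $H=\sum_{i>s}\mu_i^{-1}u_iu_i^\top$, (6.1) implies

$$\|H\|\le Cm/s^2,\qquad\operatorname{tr}H\le Cm/s,\qquad\|H\|_F^2\le Cm^2/s^3.\tag{6.2}$$

**Step 2: the upper bound.** Let $\Lambda=\log(em/s)$. Apply Lemma 4.3 with $\varepsilon=1/2$ to $(m/s)P_0$ and to $sH$. For all $y$,

$$|y|^2\le\frac{2m}{s}|P_0y|^2+\frac{C\Lambda}{s}\|y\|_1^2,\qquad s\,y^\top Hy\le C|y|^2+\frac{C\Lambda}{s}\|y\|_1^2 .$$

The matrix $P=I_d-W^\top HW$ is an orthogonal projection of rank $s-\Delta$. For $y=Wx$,

$$y^\top Hy=|x|^2-|Px|^2,\qquad|P_0y|^2\le\mu_s|Px|^2\le C(s^2/m)|Px|^2.$$

Combining these relations,

$$|x|^2\le C|Px|^2+C\Lambda\|Wx\|_1^2/s^2.$$

Lemma 4.1 gives $r^\star\le Cm\,(s-\Delta+\Psi(s))$. This is the stated upper bound in each of the three ranges.

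**Step 3: many inputs that almost switch off the layer.** By Step 1 and (O2), it remains to prove $r^\star\ge cm\Psi(s)$ when $\Delta=s\in[s_0,c_0m]$. We choose $c_0\le1/8$ at the end. Until then, constants do not depend on it. In this range $P_0$ projects onto $\ker W^\top$.

Generate the basis $(u_i)$ as follows. Draw an $m\times s$ standard Gaussian matrix $G$, independent of $(\mu_i)$. Let $u_{s+1},\dots,u_{2s}$ be a uniform orthonormal basis of its column space, and let the other $u_i$ be a uniform orthonormal basis of the complement. By rotation invariance, this gives the correct law.

Put $p=s/m$, choose $t$ with $\Pr(g_1>t)=p$, and let $\kappa=\mathbb E[g_11\{g_1>t\}]$. Gaussian tail estimates give

$$t\ge1,\qquad t^2\asymp\Lambda,\qquad\kappa\asymp pt,\qquad\mathbb E[g_1^21\{g_1>t\}]\le Cpt^2.$$

Define

$$Y_{i\nu}=1\{G_{i\nu}>t\}-p,\qquad Y'=\kappa G+P_2Y,\qquad V=-W^+Y'.$$

Since $P_0Y'=0$, we have $WV=-Y'$. Write $\|V\|_{S_4}=\|V^\top V\|_F^{1/2}$ for the Schatten 4-norm. We claim that w.h.p.

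$$\|(WV)_+\|_F^2\le Cs^3/m,\qquad\|WV\|_F^2\le Cs^2,\tag{6.3}$$

$$\|V\|_F^2\ge cst^2,\qquad\|V\|_{S_4}^4\le Cs^6/m^4.\tag{6.4}$$

*Proof of (6.3).* W.h.p. all columns satisfy $|Y_\nu|^2\le2s$ and $|G_\nu|^2\ge m/2$. With $\tilde Y=Y-\kappa G$, we have $Y-Y'=(P_0+P_1)\tilde Y$.

Given $G_\nu$, the range of $P_0+P_1$ is spanned by $G_\nu$ and a uniform $(2s-1)$-dimensional subspace of $G_\nu^\perp$. By (F5) and a union bound, w.h.p. for all $\nu$,

$$|Y_\nu-Y'_\nu|^2\le\frac{\langle G_\nu,\tilde Y_\nu\rangle^2}{|G_\nu|^2}+\frac{Cs}{m}|Y_\nu|^2 .$$

By the choice of $\kappa$, the inner product is a sum of $m$ independent centered terms, each of variance at most $Cpt^2$. Thus $\sum_\nu\langle G_\nu,\tilde Y_\nu\rangle^2$ has mean at most $Cs^2t^2=o(s^3)$. It follows that $\|Y-Y'\|_F^2\le Cs^3/m$ w.h.p.

Finally, $-Y\le p$ entrywise, $msp^2=s^3/m$, and $\|Y\|_F^2\le2s^2$. These give (6.3).

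*Proof of (6.4).* The two terms in $-V=\kappa W^+G+W^+P_2Y$ have orthogonal ranges. By (6.1) and (F1), all $s$ singular values of the first term are of order

$$\kappa\cdot\frac{\sqrt m}{s}\cdot\sqrt m\asymp t.$$

This proves the first inequality.

The Gram matrix of the second term is $Y^\top H_2Y$, where $H_2=P_2HP_2$. Condition on $G$ and $(\mu_i)$, with (6.2) and the column bounds in force. Then $H_2$ is orthogonally invariant on $\ker P_1$. Write

$$H_2=\frac{\operatorname{tr}H_2}{m-s}(I-P_1)+H_0 .$$

By (6.2), the scalar part contributes at most $(C/s)\|Y^\top Y\|_F$ to $\|Y^\top H_2Y\|_F$. For the traceless part, (F5) and polarization give

$$\mathbb E\big[\|Y^\top H_0Y\|_F^2\,\big|\,G,\mu\big]\le C\|H_2\|_F^2\|Y\|_F^4/m^2\le Cs.$$

The entries of $Y$ are independent and centered, so $\mathbb E\|Y^\top Y\|_F^2\le Cs^3+s^2mp^2\le Cs^3$. Hence $\|W^+P_2Y\|_{S_4}^4=O_p(s)$.

The first term has $\|\kappa W^+G\|_{S_4}^4\le Cst^4$. So $\|V\|_{S_4}^4\le Cs\log^2m$ w.h.p. Since $s^5\ge m^4\log^2m$, (6.4) follows.

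**Step 4: moving these inputs onto the facets.** The unit vectors in $\mathbb R^m$ with at most one negative coordinate have Gaussian width at most $\sqrt{m/2}+\sqrt{2\log(2m)}$. Apply (F2) to $W^\top$ with $Z=\{0\}$, using $d\ge7m/8$. W.h.p.,

$$|W^\top y|\ge\sqrt m\,|y|/10\quad\text{whenever $y$ has at most one negative coordinate.}\tag{6.5}$$

In particular, $0$ is not in the convex hull of $\{-w_j\}\cup\{w_i:i\ne j\}$. By strict separation, every neuron is exposed.

Let $x$ be the projection of a vector $v$ onto the cone $F_j$. Then $v-x$ is orthogonal to $x$ and lies in the polar cone. So $v-x=W^\top y$ with $y_i\ge0$ for $i\ne j$, and

$$|v-x|^2=\langle y,Wv\rangle\le|y|\big(|(Wv)_+|+|\langle w_j,v\rangle|\big).$$

By (6.5),

$$|v-x|\le\frac{10}{\sqrt m}\big(|(Wv)_+|+|\langle w_j,v\rangle|\big).$$

Obtain $X_j$ by projecting each column of $V$ onto $F_j$. By (6.3), at least $m/2$ indices satisfy $|V^\top w_j|^2\le Cs^2/m$. For these indices,

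$$\|X_j-V\|_F^2\le Cs^3/m^2\le Cc_0^2s.$$

Choose $c_0$ small. Then (6.4) gives $\|X_j\|_F^2\ge cst^2$ and $\|X_j\|_{S_4}^4\le Cs^6/m^4$. Therefore

$$r_{\rm eff}(X_jX_j^\top)=\frac{\|X_j\|_F^4}{\|X_j\|_{S_4}^4}\ge c\,t^4(m/s)^4\ge c\Psi(s).$$

Lemma 4.2 completes the proof. ∎

**Remark 6.1 (Sample size).** At $m=d$, the construction uses $n\le ms_0$ inputs and attains $r_{\rm eff}(K)\ge cms_0$. Thus the effective rank can be proportional to the sample size when $n\asymp d^{9/5}\log^{2/5}d$. It cannot be for any larger order of $n$.

## 7 The critical exponent at width $2d$

**Theorem 7.1 (One hidden layer).** Let $L=1$ and $\delta=1-2d/m$, with $\delta\sqrt m\to+\infty$. Then w.h.p.

$$c\,\delta^{-2}\le r^\star\le C\delta^{-2}\log^2(e/\delta).$$

*Proof.* For the upper bound, let $Z=\{z:\|z\|_1\le m/20\}$. Then

$$\mathbb E\operatorname{dist}(g,Z)\ge(\sqrt{2/\pi}-1/20)\sqrt m>0.74\sqrt m.$$

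By (F2), w.h.p. every unit $x$ has $\|Wx\|_1\ge m/20$. With $\eta=\|(Wx)_+\|_1/m$, (2.2) gives

$$1\le C(\eta+|\langle\bar w,x\rangle|).\tag{7.1}$$

Let $\Pi$ project onto the two orthonormal parameter directions $(0,\mathbf 1/\sqrt m)$ and $(a\bar w^\top/|a|,0)$. The corresponding coordinates of $\phi(x)$ are

$$\sqrt2\,\eta\qquad\text{and}\qquad\frac{\sqrt{m/2}}{|a|}\,|b_1|^2\langle\bar w,x\rangle.$$

Multiplying (7.1) by $|b_1|^2$ and using $|b_1|\le C$ gives $|b_1|^2\le C|\Pi\phi|$. Lemma 3.1(i) gives $|h_1|^2+\delta\le Ct\eta$, where $t=\sqrt{\log(e/\delta)}$. Hence

$$2\sqrt\delta\,|\phi|\le|\phi|^2+\delta\le Ct|\Pi\phi|.$$

Apply (O3) with $M=C(t^2/\delta)\Pi$.

For the lower bound, we may assume $\delta\le1/10$. Let $S\subset[m]$ contain each index independently with probability $q=3\delta$. W.h.p., $m-|S|\le2d-\delta m$. By (F3), w.h.p. there is a unit $x_S$ with $\langle w_i,x_S\rangle<0$ for all $i\notin S$. Choose it measurably from those rows alone, and put $\psi_S=\phi(x_S)$. If none exists, put $x_S=e_1$ and $\psi_S=0$. Then $\Sigma=\mathbb E_S\psi_S\psi_S^\top$ belongs to $\mathcal S$.

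The rows indexed by $S$ are independent of $x_S$, so w.h.p.

$$|\psi_S|^2=\frac2m\sum_{i\in S}1\{\langle w_i,x_S\rangle>0\}\big(a_i^2+\langle w_i,x_S\rangle^2\big)=(2+o_p(1))q .$$

By Markov's inequality for the conditional failure probability, $\operatorname{tr}\Sigma\ge q$ w.h.p. over the weights.

For an independent copy $S'$,

$$|\langle\psi_S,\psi_{S'}\rangle|\le\Xi:=\frac1m\sum_{i\in S\cap S'}\big(2a_i^2+\langle w_i,x_S\rangle^2+\langle w_i,x_{S'}\rangle^2\big).$$

The rows in $S\cap S'$ are independent of $(x_S,x_{S'})$. Hence $\mathbb E\Xi=4q^2$ and $\operatorname{Var}\Xi\le Cq^2/m=o(q^4)$. It follows that

$$\|\Sigma\|_F\le4q^2+\big(\mathbb E_{S,S'}(\Xi-4q^2)^2\big)^{1/2}=(4+o_p(1))q^2.$$

Thus $r_{\rm eff}(\Sigma)\ge c/q^2$ w.h.p. ∎

## 8 Related work

**Effective rank of the NTK.** The statistic and its limit $r_\infty$ are those of Shukla [1]. The closest earlier result is due to Murray, Jin, Bowman and Montúfar [2]. They bound $\operatorname{tr}K/\|K\|$, and hence $r_{\rm eff}$, on all unit-norm data at infinite width. Their finite-width bounds concern shallow networks on a fixed data set, with width growing with the sample size. Theorem 3.1 follows their idea of using a constant component of the kernel. It covers all data sets simultaneously at any fixed depth, and Theorem 6.1 shows that the ratio 2 is optimal. We know of no earlier determination of $r^\star$.

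**Maximizing over data.** For a kernel with unit diagonal, maximizing $r_\infty$ is the order-two maximum diversity problem [3] with similarity $k^2$. Janz, Akhavan and Tsybakov [4] maximize a different statistic, the effective dimension, over designs for deterministic kernels.

**Uniform properties of ReLU layers.** Wendel's formula [5] locates the disappearance of the cone $\{Wx\le0\}$ at $m=2d$. See [6] for the high-dimensional geometry of related random cones. Daskalakis, Rohatgi and Zampetakis [7] prove uniform concentration for a layer with a large constant expansion factor, and show that inversion requires expansion 2. Xie [8] determines the injectivity threshold, numerically near $6.698$. Bounded spectral dimension therefore begins well before injectivity.

**Geometric tools.** Lemma 4.3 is an estimate of Kashin–Garnaev–Gluskin type [9], proved by the net method of [10] and the usual block decomposition from compressed sensing. The projection estimate in Step 4 is a Hoffman error bound [11]. The thresholding in Step 3 is motivated by Gluskin's $\sqrt{\log(m/s)}$ bound for the inradius of Gaussian polytopes [12].

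## 9 Discussion and limitations

The extremal data depend on the weights and nearly switch off the first layer. Our results are therefore consistent with finite-width stability on a fixed data set [1]. They show that such stability cannot be uniform over data when $m/d\to\alpha<2$.

We treat bias-free, fully connected networks with equal hidden widths, so the ResNets measured in [1] are not covered. The constants depend on depth. Three questions near width $2d$ remain open: the logarithmic gap in Theorem 7.1, the critical exponent for $L\ge2$, and the precise behavior when $|m-2d|=O(\sqrt m)$.

## 10 Conclusion

A Gaussian ReLU network enforces a constant spectral dimension on every data set when its width-to-input ratio exceeds 2. Below that ratio, the largest spectral dimension is governed by the facets of one random cone. It passes from order $d$ to order $d^2$ through the value $d^{9/5}\log^{2/5}d$ at $m=d$.

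## Appendix A: Gaussian facts used in the main text

Let $A$ be an $N\times n$ standard Gaussian matrix and $u>0$.

**(F1)** [13] If $N\ge n$, all singular values of $A$ lie within $\sqrt n+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$.

**(F2)** For nonempty $T\subset S^{n-1}$ and $Z\subset\mathbb R^N$, with probability at least $1-e^{-u^2/2}$,

$$\operatorname{dist}(AT,Z)\ge\mathbb E\operatorname{dist}(g,Z)-\omega(T)-u.$$

This follows from Gordon's comparison [14]. For independent standard Gaussians $g_0\in\mathbb R$, $g\in\mathbb R^N$ and $g'\in\mathbb R^n$, it states that

$$\inf_{x\in T,z\in Z}\ \sup_{|v|=1}\big(\langle v,Ax-z\rangle+g_0\big)$$

stochastically dominates

$$\inf_{x\in T,z\in Z}\ \sup_{|v|=1}\big(\langle v,g-z\rangle+\langle g',x\rangle\big).$$

No convexity is required. Take expectations, then apply Gaussian concentration to the 1-Lipschitz function $A\mapsto\operatorname{dist}(AT,Z)$.

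**(F3)** [5] The system $Ax<0$ is solvable with probability $\Pr(\mathrm{Bin}(N-1,1/2)\le n-1)$.

**(F4)** ([15]; see also [16, Corollary 1.11].) If $N=n$, the $i$-th smallest singular value of $A$ lies in $[ci/\sqrt n,\,Ci/\sqrt n]$ with probability at least $1-Ce^{-ci}$.

**(F5)** For symmetric $Q$ and $\theta$ uniform on $S^{n-1}$,

$$\Pr\big(|n\,\theta^\top Q\theta-\operatorname{tr}Q|>u\big)\le C\exp\Big(-c\min\Big\{\frac{u^2}{\|Q\|_F^2},\frac{u}{\|Q\|},n\Big\}\Big).$$

If $\operatorname{tr}Q=0$, then $\mathbb E(\theta^\top Q\theta)^2=2\|Q\|_F^2/(n(n+2))$.

For the tail bound, write $\theta=g/|g|$, apply the Hanson–Wright inequality [17] to the traceless part of $Q$, and use $\Pr(|g|^2<n/2)\le e^{-cn}$. The identity follows from the independence of $\theta$ and $|g|$.

## Appendix B: Proof of Lemma 4.3

Condition on a spectrum satisfying the norm bounds, and put $Q_0=Q-(\operatorname{tr}Q/m)I$. By (F5), each fixed unit $y$ satisfies $|y^\top Q_0y|\le\varepsilon/4$ except with probability $Ce^{-cs}$, where $c=c(\varepsilon,C_0)$.

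Let $q=\lfloor c's/\log(em/s)\rfloor$, with $c'$ small enough that $\binom m{2q}9^{2q}\le e^{cs/2}$. Take a union bound over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2q$. W.h.p., every $2q\times2q$ principal submatrix of $Q_0$ has norm at most $\varepsilon/2$.

Split an arbitrary $y$ into blocks $y^{(0)},y^{(1)},\dots$ of $q$ coordinates, in decreasing order of magnitude. For $j\ge1$ we have $|y^{(j)}|\le\|y^{(j-1)}\|_1/\sqrt q$. Therefore

$$|y^\top Q_0y|\le\frac\varepsilon2\Big(\sum_j|y^{(j)}|\Big)^2\le\frac\varepsilon2\Big(|y|+\frac{\|y\|_1}{\sqrt q}\Big)^2\le\varepsilon|y|^2+\frac{\|y\|_1^2}{q}.\qquad∎$$

## Appendix C: Proof of (6.1)

Add or delete $|\Delta|\le s$ Gaussian columns to make $W$ square. Let $\tilde\mu_i$ be the squared singular values of the result, in increasing order. Interlacing gives $\tilde\mu_{i-s}\le\mu_i\le\tilde\mu_{i+s}$ whenever the indices are in range.

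By (F4) and a union bound, w.h.p. $\tilde\mu_i\asymp i^2/m$ for all $i\ge s$. This proves the lower bound for $i\ge2s$, and the upper bound when $3s\le m$. If $3s>m$, the upper bound follows from $\|W\|^2\le Cm$.

For $s<i<2s$, let $W'$ consist of the first $m-s\le d$ columns of $W$. Since $WW^\top\succeq W'W'^\top$, the eigenvalue $\mu_{s+1}$ is at least the smallest squared singular value of $W'$. Apply (F1) with $u=s/(4\sqrt m)\to\infty$. This gives $\mu_{s+1}\ge s^2/(16m)$ w.h.p. ∎

## References

1. P. A. Shukla. The spectral dimension of NTKs is constant: a theory of implicit regularization, finite-width stability, and scalable estimation. arXiv:2512.00860.
2. M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.
3. T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.
4. D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.
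5. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
6. T. Godland, Z. Kabluchko, C. Thäle. Random cones in high dimensions I: Donoho–Tanner and Cover–Efron cones. arXiv:2012.06189.
7. C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237.
8. X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.
9. A. Garnaev, E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.
10. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.
11. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
12. E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mat. Sb.* 136, 1988.
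13. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
14. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
15. S. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.
16. F. Wei. Upper bound for intermediate singular values of random matrices. arXiv:1606.03931.
17. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
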